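\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{enumerate}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}

\title{Littlewood-Offord problems for reflection positive Ising models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Littlewood-Offord problems for Ising spins $(\eps_x)$ on a discrete torus with even side length and $n$ sites. For a real Hilbert space $H$, let
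\[Q_n(H)=\sup_{z\in H}\ \sup_{\|v_x\|\geq 1}P\Big(\Big\|\sum_x v_x\eps_x-z\Big\|<1\Big).\]
Chang and Peng determined $Q_n(\R)$ for the Curie-Weiss models with $n$ even. We prove that in every reflection positive model, the staggered signs $v_x=(-1)^x$ give the largest point probability among all non-zero coefficients. If moreover the field and the total coupling at each site are bounded, these signs attain $Q_n(H)$ up to an error $O(1/n)$, uniformly in $H$. An example shows that the error can be positive. For the nearest neighbour ferromagnet with fixed parameters, with or without a Curie-Weiss term, we obtain $Q_n(H)\sim\sqrt{2/(\pi\chi n)}$, where $\chi$ is a staggered susceptibility. This holds in every dimension, in every constant field and at every temperature, including the critical one.
\end{abstract}

\section{Introduction}

The subject of this paper is the Littlewood-Offord problem for spins which interact on a lattice. Let $d\geq1$, let $L\geq 2$ be even, and let $\T=(\Z/L\Z)^d$ be the torus with $n=L^d$ sites. For random spins $\eps=(\eps_x)_{x\in\T}$ and a real Hilbert space $H\neq\{0\}$, we set
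\begin{equation}\label{eq: Qn}
Q_n(H):=\sup_{z\in H}\ \sup_{v_x\in H,\ \|v_x\|\geq 1}P\Big(\Big\|\sum_{x}v_x\eps_x-z\Big\|<1\Big).
\end{equation}
We ask which coefficients are extremal, and how $Q_n(H)$ behaves as $n\to\infty$. By an \emph{Ising model} we mean a law on $\{-1,1\}^{\T}$ of the form
\begin{equation}\label{eq: Ising}
P(\eps=\sigma)=\frac1Z\exp\Big\{\sum_{\{x,y\}}J_{xy}\sigma_x\sigma_y+h\sum_x\sigma_x\Big\},
\end{equation}
where $J_{xy},h\in\R$ and the first sum is over pairs of distinct sites. We call it \emph{$K$-bounded} if $|h|+\sum_{y\neq x}|J_{xy}|\leq K$ for all $x$. Our main example is
\begin{equation}\label{eq: model}
P(\eps=\sigma)=\frac1Z\exp\Big\{J\sum_x\sum_{j=1}^d\sigma_x\sigma_{x+\mathbf e_j}+\frac bn\Big(\sum_x\sigma_x\Big)^2+h\sum_x\sigma_x\Big\},
\end{equation}
where $J,b\geq0$, $h\in\R$, and $\mathbf e_1,\dots,\mathbf e_d$ are the coordinate vectors. The inverse temperature is absorbed in the parameters. The case $b=0$ is the nearest neighbour ferromagnet. The case $J=0$ is the Curie-Weiss model, and taking $d=1$ gives this model for every even $n$.

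For $1\leq j\leq d$ and $a\in\Z/L\Z$, let $\vartheta$ be the reflection of $\T$ which replaces $x_j$ by $2a-1-x_j$. It exchanges the half $\T_+=\{x:x_j\in\{a,\dots,a+L/2-1\}\}$ with its complement. A family $\eps$ of real random variables is \emph{reflection positive} if, for all $j$ and $a$, the family $\eps\circ\vartheta$ has the same law as $\eps$ and
\[E\big[f(\eps)\,\overline{f(\eps\circ\vartheta)}\big]\geq0\]
for every bounded measurable complex function $f$ of the coordinates in $\T_+$. The models \eqref{eq: model} have this property (Lemma~\ref{lem: RP}). So do the standard ferromagnets with periodized power law or Yukawa couplings, see \cite{FILS78,Bis09}.

The problem \eqref{eq: Qn} originates in the work of Littlewood and Offord \cite{LO43} on independent Rademacher variables. In that case $Q_n(H)=2^{-n}\binom{n}{\lfloor n/2\rfloor}$, by Erd\H{o}s \cite{Erd45} for $H=\R$ and by Kleitman \cite{Kle70} in general. For an even number of independent and identically distributed discrete variables, Ju\v{s}kevi\v{c}ius and Kurauskas \cite{JK21} showed that equally many coefficients $1$ and $-1$ give the largest point probability. Singhal \cite{Sin22} found this independently for Bernoulli variables. Among dependent variables, Rao \cite{Rao21} treated Markov chains. Chang \cite{Cha24} proved that $2^{-n}\binom{n}{\lfloor n/2\rfloor}\leq Q_n(\R)\leq C(K)n^{-1/2}$ for $K$-bounded Ising models, which gives the order of magnitude but not the constant.

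The closest earlier work is that of Chang and Peng \cite[Theorems~1.4 and~1.5]{CP24} on the Curie-Weiss models. They proved that for even $n$, balanced signs attain $Q_n(\R)$, and that
\begin{equation}\label{eq: CP}
Q_n(\R)\sim\sqrt{\frac2\pi}\,\cosh(t_*)\,n^{-1/2},
\end{equation}
where $t_*$ is the largest solution of $t=|h|+2b\tanh t$. (Our $b$ is their $d\beta$.) Their proof writes the model as a mixture of sequences of independent and identically distributed spins, so it needs exchangeability. We replace exchangeability by reflection positivity. This gives sharp results for lattice models and for vector coefficients.

To state them, write $(-1)^x=(-1)^{x_1+\dots+x_d}$, and define the staggered magnetization and its mass at zero by
\[T_n:=\sum_{x\in\T}(-1)^x\eps_x,\qquad \Pi_n:=P(T_n=0).\]

First, we solve the problem for point probabilities exactly.

\begin{theorem}\label{thm: point}
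Let $(\eps_x)_{x\in\T}$ be a reflection positive family of real random variables. For all non-zero vectors $(v_x)_{x\in\T}$ in a real vector space and every vector $z$,
\[P\Big(\sum_xv_x\eps_x=z\Big)\leq\Pi_n.\]
Equality holds when $z=0$ and $v_x=(-1)^xv$ with $v\neq0$.
\end{theorem}

Secondly, the same coefficients are asymptotically extremal for unit balls.

\begin{theorem}\label{thm: ball}
For every $K>0$ there is a constant $C(K)$ with the following property. For all $d\geq1$, all even $L$, every $K$-bounded reflection positive Ising model on $\T$ and every real Hilbert space $H\neq\{0\}$,
\[\frac1{\sqrt{2n}}\leq\Pi_n\leq Q_n(H)\leq\Pi_n+\frac{C(K)}n.\]
\end{theorem}

Some error term is needed here: the identity $Q_n(\R)=\Pi_n$ of \cite{CP24} fails on the square lattice.

\begin{proposition}\label{prop: example}
In the model \eqref{eq: model} with $d=2$, even $L\geq6$, $b=0$ and $h=J>\frac12\ln(2n)$, we have $Q_n(\R)>\Pi_n$.
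\end{proposition}

Next, we find the sharp constant for the models \eqref{eq: model}. For $t\geq0$, let $\mu_t^+$ and $\mu_t^-$ be the plus and minus states of the nearest neighbour Ising model on $\Z^d$ with coupling $J$ and field $t$. Let $m(t)=\mu_t^+(\sigma_0)$, and let $\nu_t$ be the spectral measure on $(\R/2\pi\Z)^d$, defined by $\mu_t^+(\sigma_0\sigma_y)=\int e^{i\xi\cdot y}\nu_t(\mathrm d\xi)$.

\begin{theorem}\label{thm: asymptotics}
Fix $d\geq1$, $J,b\geq0$ and $h\in\R$.
\begin{enumerate}[(1)]
\item For each $t\geq0$, the measure $\nu_t$ has a continuous density near $(\pi,\dots,\pi)$ with respect to the Haar probability measure. Its value $\chi(t)$ at this point is positive.
\item Let $t_*\geq0$ be the largest solution of the mean-field equation $t=|h|+2b\,m(t)$. In the model \eqref{eq: model}, as $L\to\infty$ through even integers, we have, uniformly in $H$,
\[Q_n(H)\sim\sqrt{\frac{2}{\pi\chi(t_*)}}\;n^{-1/2}.\]
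\end{enumerate}
\end{theorem}

\begin{remark}\label{rem: chi}
When the truncated two-point function is summable, $\chi(t)$ is the usual staggered susceptibility
\[\chi(t)=\sum_{y\in\Z^d}(-1)^y\big(\mu_t^+(\sigma_0\sigma_y)-m(t)^2\big).\]
The spectral definition also covers the critical point. For $J=0$ we get $m(t)=\tanh t$ and $\chi(t)=\cosh^{-2}t$, which is the constant in \eqref{eq: CP}. For $d=1$, put $s=(\sinh^2t+e^{-4J})^{1/2}$. The truncated two-point function is $e^{-4J}s^{-2}\big(\frac{\cosh t-s}{\cosh t+s}\big)^{|y|}$, so
\[Q_n(H)\sim\sqrt{\frac2\pi}\;e^{2J}(\cosh t_*)^{1/2}\big(\sinh^2t_*+e^{-4J}\big)^{1/4}\,n^{-1/2}.\]
\end{remark}

For the Curie-Weiss models the parity assumption can be dropped.

\begin{corollary}\label{cor: CW}
Fix $b\geq0$ and $h\in\R$. For the Curie-Weiss model on $n$ spins, as $n\to\infty$ through all integers, $Q_n(H)\sim\sqrt{2/\pi}\,\cosh(t_*)\,n^{-1/2}$ uniformly in $H$.
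\end{corollary}

\begin{remark}
For $J=0$ and $H=\R$, the paper \cite{CP24} also gives lower order terms, and it solves the problem with positive coefficients. We do not extend these two parts. We also leave open the optimal order of the error in Theorem~\ref{thm: ball}.
\end{remark}

\emph{Organization of the paper}: Section~\ref{sect: point} deduces Theorem~\ref{thm: point} from a chessboard estimate for characteristic functions. Section~\ref{sect: ball} contains a smoothing inequality which loses no constant factor, followed by the proofs of Theorem~\ref{thm: ball} and Proposition~\ref{prop: example}. In Section~\ref{sect: asymptotics}, we establish a central limit theorem for $T_n$ at all temperatures, and we derive Theorem~\ref{thm: asymptotics} and Corollary~\ref{cor: CW} from it.

\section{Littlewood-Offord problem for point probabilities}\label{sect: point}

We begin by checking that our main example is reflection positive.

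\begin{lemma}\label{lem: RP}
The model \eqref{eq: model} is reflection positive and $(2dJ+2b+|h|)$-bounded.
\end{lemma}
\begin{proof}
Boundedness and invariance under reflections are clear. The exponent in \eqref{eq: model} has the form
\[A(\sigma)+A(\sigma\circ\vartheta)+\sum_kc_kB_k(\sigma)B_k(\sigma\circ\vartheta),\]
where $A$ and the $B_k$ are real functions of the spins in $\T_+$, and $c_k\geq0$. Indeed, each bond between the two halves gives a term with $B_k=\sigma_x$ and $c_k=J$, and the Curie-Weiss part gives one with $B_k=\sum_{x\in\T_+}\sigma_x$ and $c_k=2b/n$. Expand the exponential of the last sum in a power series. Then $E[f(\eps)\overline{f(\eps\circ\vartheta)}]$ becomes a combination, with non-negative coefficients, of the numbers $|\sum_{\sigma\in\{-1,1\}^{\T_+}}fe^A\prod_kB_k^{n_k}|^2$.
\end{proof}

Throughout the paper we write
\[\phi(s):=Ee^{isT_n}.\]
The next lemma is a case of the chessboard estimate of Fr\"ohlich, Israel, Lieb and Simon \cite{FILS78}. We give the standard proof, because the estimate is often stated only for real functions, and it is the complex conjugation which produces the staggered signs.

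\begin{lemma}\label{lem: chessboard}
If $\eps$ is reflection positive, then $\phi$ is even and non-negative, and for all $\theta\in\R^{\T}$,
\[\Big|E\exp\Big\{i\sum_x\theta_x\eps_x\Big\}\Big|\leq\prod_x\phi(\theta_x)^{1/n}.\]
\end{lemma}
\begin{proof}
Put $F(\theta)=E\exp\{i\sum_x(-1)^x\theta_x\eps_x\}$. Fix a reflection $\vartheta$. On functions of the coordinates in $\T_+$, the form $[f,f']=E[f(\eps)\overline{f'(\eps\circ\vartheta)}]$ is Hermitian and positive semidefinite. Let $f_\theta(\sigma)=\exp\{i\sum_{x\in\T_+}(-1)^x\theta_x\sigma_x\}$. Since $(-1)^{\vartheta x}=-(-1)^x$, we have
\[F(\theta)=[f_\theta,f_{\theta\circ\vartheta}].\]
For constant $\theta$ this shows that $\phi\geq0$. A real characteristic function is even, so it suffices to prove the bound for $|F(\theta)|$.

Let $\theta^+$ and $\theta^-$ be the $\vartheta$-invariant vectors which agree with $\theta$ on $\T_+$ and on its complement respectively. By the Cauchy-Schwarz inequality, $|F(\theta)|^2\leq F(\theta^+)F(\theta^-)$. Fix $\delta>0$ and a finite set $A\subset\R$, and define
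\[G(\theta)=|F(\theta)|\prod_x(\phi(\theta_x)+\delta)^{-1/n},\qquad\theta\in A^{\T}.\]
Then $G(\theta)^2\leq G(\theta^+)G(\theta^-)$. Hence, if $\theta$ maximizes $G$, so do $\theta^+$ and $\theta^-$.

Suppose that a maximizer $\theta$ is constant on a box $\prod_j\{0,\dots,l_j-1\}$, and that $l_j<L$ for some $j$. Use the reflection in direction $j$ with $a=\min(l_j,L/2)$. The maximizer $\theta^-$ is constant on the box in which $l_j$ is replaced by $2a>l_j$. Starting from a single site, we thus reach a constant maximizer, for which $G\leq1$. Now let $\delta\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm: point}}

After applying a linear functional which vanishes at none of the $v_x$, we may assume that $v_x$ and $z$ are real. Every real random variable $X$ satisfies
\[P(X=z)=\lim_{R\to\infty}\frac1{2R}\int_{-R}^Re^{-isz}Ee^{isX}\dd s.\]
By Lemma~\ref{lem: chessboard} and H\"older's inequality,
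\[P\Big(\sum_xv_x\eps_x=z\Big)\leq\lim_{R\to\infty}\prod_x\Big(\frac1{2R}\int_{-R}^R\phi(sv_x)\dd s\Big)^{1/n}=\prod_xP(v_xT_n=0)^{1/n}=\Pi_n.\]
The case of equality is immediate.\qed

\begin{remark}
For independent and identically distributed discrete variables, Theorem~\ref{thm: point} is due to \cite{JK21}, where it is also proved by repeated symmetrization of two halves. The use of H\"older's inequality for characteristic functions is classical in this subject, see \cite{Hal77} and, for Bernoulli sums, \cite{MMR21}.
\end{remark}

\section{Littlewood-Offord problem for balls in Hilbert spaces}\label{sect: ball}

In this section, $\eps$ is a $K$-bounded Ising model, and $C,C_1,C_2,\dots$ denote constants which depend only on $K$. We fix $z\in H$ and vectors $v_x$ with $\|v_x\|\geq1$, and we put
\[S=\sum_xv_x\eps_x,\qquad\rho=P(\|S-z\|<1).\]
Passing to the span of these vectors, we may assume that $H$ is finite dimensional. The three lemmas below do not use reflection positivity.

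\subsection{Conditionally independent spins}

Following Chang \cite{Cha24}, we find independent Rademacher variables at the isolated sites of the Edwards-Sokal coupling \cite{ES88}. To count them we use Finner's inequality \cite{Fin92}: if $f_x\geq0$ are functions of independent variables, and each variable enters at most two of the $f_x$, then $E\prod_xf_x\leq\prod_x(Ef_x^2)^{1/2}$.

\begin{lemma}\label{lem: free}
Let $c_0=e^{-2K}/2$. For a $K$-bounded Ising model on any finite set, $\eps$ can be coupled with a random variable $\omega$ which determines a set $D$ of sites, so that the following hold.
\begin{enumerate}[(1)]
\item Given $\omega$, the spins in $D$ are independent Rademacher variables, independent of the other spins.
\item $E(1+|D\cap B|)^{-1}\leq1/(c_0|B|)$ for every non-empty set $B$ of sites.
\item $|E\exp\{i\sum_x\theta_x\eps_x\}|\leq\exp\{-c_0\sum_x\sin^2\theta_x\}$ for all real $\theta_x$.
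\end{enumerate}
\end{lemma}
\begin{proof}
Add a vertex whose spin is $1$ and whose coupling to every site is $h$. Given $\eps$, declare each pair $\{x,y\}$ with $J_{xy}\eps_x\eps_y>0$ open with probability $1-e^{-2|J_{xy}|}$, independently. All other pairs are closed. Let $\omega$ be the set of open pairs. The probability of $(\sigma,\omega)$ is proportional to
\[\prod_{\{x,y\}\notin\omega}e^{-2|J_{xy}|}\prod_{\{x,y\}\in\omega}(1-e^{-2|J_{xy}|})\,1_{\{J_{xy}\sigma_x\sigma_y>0\}}.\]
Let $D$ be the set of sites which belong to no open pair. The last expression does not depend on the spins in $D$, which proves (1).

Given $\eps$, each site lies in $D$ with probability at least $e^{-2K}$, and each pair affects at most two sites. Let $u_x\in[0,1]$. Applying Finner's inequality conditionally on $\eps$, we get
\begin{equation}\label{eq: Finner}
E\prod_{x\in D}u_x\leq\prod_x\big(1-e^{-2K}(1-u_x^2)\big)^{1/2}\leq\exp\Big\{-c_0\sum_x(1-u_x^2)\Big\}.
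\end{equation}
Hence $E(1+|D\cap B|)^{-1}=\int_0^1Eu^{|D\cap B|}\dd u\leq\int_0^1e^{-c_0|B|(1-u)}\dd u$, which gives (2). By (1), the left side of (3) is at most $E\prod_{x\in D}|\cos\theta_x|$, so (3) also follows from \eqref{eq: Finner}.
\end{proof}

We say that a site $x$ is \emph{aligned} with a unit vector $e\in H$ if $|\langle v_x,e\rangle|\geq\|v_x\|/\sqrt2$. The next lemma reduces the problem to the case where almost all sites are aligned with one vector. It is a dimension-free estimate in the spirit of Hal\'asz \cite{Hal77}. Reductions of this kind were used for independent summands in \cite{TV12,JK23}.

\begin{lemma}\label{lem: aligned}
Let $k\geq1$. Suppose that for every unit vector $e$, at least $k$ sites are not aligned with $e$. Then $\rho\leq C_1/\sqrt{kn}$.
\end{lemma}
\begin{proof}
Let $Y$ be a standard Gaussian vector in $H$, independent of $\eps$. Put $X_x=\langle Y,v_x\rangle$ and $W=\sum_x\sin^2X_x$. By Lemma~\ref{lem: free}(3),
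\[e^{-1/2}\rho\leq E\exp\{-\|S-z\|^2/2\}=E\exp\{i\langle Y,S-z\rangle\}\leq E\exp\{-c_0W\}.\]
For each $x$, choose a set $N_x$ of $k$ sites which are not aligned with $v_x/\|v_x\|$. The average of $n\sin^2X_x+k\sin^2X_y$ over the $nk$ pairs $(x,y)$ with $y\in N_x$ is at most $2W$. By convexity,
\[E\exp\{-c_0W\}\leq\max_{x,\ y\in N_x}E\exp\Big\{-\frac{c_0}2\big(n\sin^2X_x+k\sin^2X_y\big)\Big\}.\]
If $X$ is Gaussian with any mean and with variance at least $1/2$, then the density of $X$ modulo $\pi$ is bounded by an absolute constant. So $E\exp\{-u\sin^2X\}\leq C/\sqrt u$ for $u>0$. For $y\in N_x$, the conditional variance of $X_y$ given $X_x$ is at least $\|v_y\|^2/2\geq1/2$, and $X_x$ has variance at least $1$. Applying the last bound twice proves the lemma.
\end{proof}

\subsection{A smoothing inequality}

Esseen's inequality bounds $\rho$ by an integral of a characteristic function, but it loses a constant factor. We avoid this loss by averaging along a random chain of configurations. Random chains come from Lubell's proof of Sperner's theorem \cite{Lub66}, and they are also used in \cite{Sin22,CP24}.

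\begin{lemma}\label{lem: smoothing}
Let $e$ be a unit vector and $1\leq k\leq n/2$. Suppose that $B$ is a set of $k$ sites which are aligned with $e$ and satisfy $|\langle v_x,e\rangle|\leq\lambda$. Then
\[\rho\leq\frac\lambda\pi\int_{|s|\leq\pi/(16\lambda)}\big|E\exp\{is\langle S,e\rangle\}\big|\dd s+\frac{C_2}{\sqrt{kn}}.\]
\end{lemma}
\begin{proof}
Define
\[g(u)=c\int_{|u|}^\infty w^{-5}\sin^6(\pi w/48)\dd w,\]
with $c$ chosen so that $\int_\R g=1$. The function $g$ is even, non-negative, decreasing on $[0,\infty)$ and $O(u^{-4})$ at infinity. The Fourier transform of $g'(u)=-cu^{-5}\sin^6(\pi u/48)$ is supported in $[-\pi/8,\pi/8]$. Hence so is $\hat g(s)=\int g(u)e^{-isu}\dd u$, and $|\hat g|\leq1$. Poisson summation gives
\begin{equation}\label{eq: Poisson}
\sum_{l\in\Z}g(u+l)=1,\qquad u\in\R.
\end{equation}
With $U=\langle S-z,e\rangle/(2\lambda)$, Fourier inversion gives
\[Eg(U)\leq\frac1{2\pi}\int_{|s|\leq\pi/8}|E\exp\{isU\}|\dd s=\frac\lambda\pi\int_{|s|\leq\pi/(16\lambda)}\big|E\exp\{is\langle S,e\rangle\}\big|\dd s.\]
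So it remains to show that $\rho\leq Eg(U)+C_2/\sqrt{kn}$.

Condition on $\omega$ from Lemma~\ref{lem: free}, and put $N=|D\cap B|$ and $N'=|D\setminus B|$. For $x\in B$, choose $w_x\in\{v_x,-v_x\}$ with $\langle w_x,e\rangle>0$. Let $x(1),\dots,x(N)$ be a uniformly random ordering of $D\cap B$, conditionally independent of $\eps$. For $0\leq j\leq N$, define
\[S_j=\sum_{x\notin D\cap B}v_x\eps_x+\sum_{i\leq j}w_{x(i)}-\sum_{i>j}w_{x(i)},\qquad U_j=\frac{\langle S_j-z,e\rangle}{2\lambda},\]
and let $A_j$ be the event $\{\|S_j-z\|<1\}$. Put $\beta_j=2^{-N}\binom Nj$, which is zero for $j\notin\{0,\dots,N\}$. Given $\omega$, the law of $S$ is the mixture of the laws of the $S_j$ with weights $\beta_j$. Therefore
\begin{equation}\label{eq: chain}
\rho=E\sum_{j=0}^N\beta_j1_{A_j},\qquad Eg(U)=E\sum_{j=0}^N\beta_jg(U_j).
\end{equation}

Each $w_x$ makes an angle of at most $\pi/4$ with $e$, so $\langle w_x,w_y\rangle\geq0$ for $x,y\in B$. Thus $\|S_j-S_{j'}\|\geq2$ for $j\neq j'$, and the events $A_j$ are disjoint.

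The increments $U_i-U_{i-1}$ lie in $[1/(\sqrt2\lambda),1]$. On $A_j$ we have $|U_j|<1/(2\lambda)<1$. Hence on $A_j$, whenever $0\leq j+l\leq N$,
\[0\leq U_{j+l}\leq U_j+l\quad\text{if }l\geq1,\qquad U_j+l\leq U_{j+l}\leq0\quad\text{if }l\leq-1.\]
In all cases $g(U_j+l)\leq g(U_{j+l})$. Put $\gamma_l=\sup_{|u|\leq1}g(u+l)$. By \eqref{eq: Poisson}, on $A_j$ we have
\[\beta_j=\sum_{l\in\Z}\beta_j\,g(U_j+l)\leq\sum_{i=0}^N\beta_i\,g(U_i)+\sum_{l\in\Z}\gamma_l\,|\beta_{j+l}-\beta_j|.\]
Since the $A_j$ are disjoint, \eqref{eq: chain} now yields
\begin{equation}\label{eq: chain error}
\rho\leq Eg(U)+E\sum_{l\in\Z}\gamma_l\sum_{j=0}^N|\beta_{j+l}-\beta_j|\,P(A_j\mid\omega).
\end{equation}

Kleitman's theorem \cite{Kle70}, applied to the Rademacher spins in $D\setminus B$, gives
\[P(A_j\mid\omega)\leq2^{-N'}\binom{N'}{\lfloor N'/2\rfloor}\leq(1+N')^{-1/2}.\]
By unimodality, $\sum_j|\beta_{j+l}-\beta_j|\leq2|l|\max_j\beta_j\leq2|l|(1+N)^{-1/2}$. Also $\sum_l|l|\gamma_l<\infty$. By the Cauchy-Schwarz inequality and Lemma~\ref{lem: free}(2), the last term of \eqref{eq: chain error} is at most
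\[C\,E\big[(1+N)^{-1/2}(1+N')^{-1/2}\big]\leq\frac{C}{c_0\sqrt{k(n-k)}}\leq\frac{C_2}{\sqrt{kn}}.\qedhere\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm: ball}}

The staggered signs show that $\Pi_n\leq Q_n(H)$. As in \cite{Cha24}, take independent uniformly random signs as coefficients, so that the sum becomes a simple random walk. Theorem~\ref{thm: point} then gives $\Pi_n\geq2^{-n}\binom n{n/2}\geq(2n)^{-1/2}$. Since $T_n$ is an even integer, $\phi$ has period $\pi$. By Lemma~\ref{lem: free}(3),
\begin{equation}\label{eq: inversion}
\Pi_n=\frac1\pi\int_{-\pi/2}^{\pi/2}\phi(s)\dd s\leq\frac C{\sqrt n}.
\end{equation}
It remains to show that $\rho\leq\Pi_n(1+Cn^{-1/2})$. We may assume that $\rho>\Pi_n$ and that $n$ is large in terms of $K$.

Put $C_3=\sqrt2\,C_2$, and fix a positive integer $k_0\geq\max(2C_1^2,16C_3^2)$. Because $\rho>(2n)^{-1/2}$, Lemma~\ref{lem: aligned} gives a unit vector $e$ such that the number $M$ of aligned sites exceeds $n-k_0$. Let $0<a_1\leq\dots\leq a_M$ be the values of $|\langle v_x,e\rangle|$ at these sites.

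For $\lambda>0$ and $a\geq0$, put
\[I_\lambda(a)=\frac\lambda\pi\int_{|s|\leq\pi/(16\lambda)}\phi(as)\dd s.\]
Clearly $I_\lambda(a)\leq1$. For $a>0$, the argument $as$ runs over an interval of length $\pi a/(8\lambda)$. Since $\phi\geq0$, the identity in \eqref{eq: inversion} gives
\begin{equation}\label{eq: I}
I_\lambda(a)\leq\frac\lambda a\Big\lceil\frac a{8\lambda}\Big\rceil\Pi_n\leq\frac{\lambda}{\min(a,4\lambda)}\,\Pi_n.
\end{equation}

Let $k_0\leq k\leq n/2$, and apply Lemma~\ref{lem: smoothing} with $\lambda=a_k$. Its error term is at most $C_3\rho/\sqrt k$. By Lemma~\ref{lem: chessboard} and H\"older's inequality, its main term is at most $\prod_xI_\lambda(|\langle v_x,e\rangle|)^{1/n}$. We use \eqref{eq: I} for the values $a_i$ with $i>k_0$, and we use $I_\lambda\leq1$ for the remaining sites, of which there are fewer than $2k_0$. With $\kappa_n=(2n)^{k_0/n}\geq\Pi_n^{-2k_0/n}$, we obtain
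\begin{equation}\label{eq: key}
\rho\Big(1-\frac{C_3}{\sqrt k}\Big)\leq\kappa_n\Pi_n\prod_{k_0<i\leq M}\Big(\frac{a_k}{\min(a_i,4a_k)}\Big)^{1/n},\qquad k_0\leq k\leq n/2.
\end{equation}

Suppose that $a_{n/2}>4a_{k_0}$, and take $k=k_0$. Every ratio in the product is at most $1$, and those with $i>n/2$ equal $1/4$. As $\rho>\Pi_n$, we get $3/4\leq\kappa_n4^{-(M-n/2)/n}\leq\kappa_n4^{k_0/n}/2$. This is false for large $n$. Hence $a_{n/2}\leq4a_{k_0}$.

Write $k(j)=\min(j,n/2)$. For $k_0<i,j\leq M$ we now have $\min(a_i,4a_{k(j)})\geq a_{k(i)}$. So \eqref{eq: key} gives
\[\rho\Big(1-\frac{C_3}{\sqrt{k(j)}}\Big)\leq\kappa_n\Pi_n\prod_{k_0<i\leq M}\Big(\frac{a_{k(j)}}{a_{k(i)}}\Big)^{1/n}.\]
When we multiply these inequalities over $k_0<j\leq M$, the ratios cancel. Using $-\ln(1-u)\leq2u$ for $0\leq u\leq1/4$, we find that
\[\rho\leq\kappa_n\Pi_n\exp\Big\{\frac{2C_3}{M-k_0}\sum_{k_0<j\leq M}k(j)^{-1/2}\Big\}\leq\Pi_n\Big(1+\frac C{\sqrt n}\Big).\]
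Together with \eqref{eq: inversion}, this proves Theorem~\ref{thm: ball}.\qed

\subsection{Proof of Proposition~\ref{prop: example}}

Call a site even or odd according to the sign of $(-1)^x$. The square $\Lambda=\{-1,0,1\}^2$ has five even sites and four odd sites. Let $F$ consist of the odd sites in $\Lambda$ and the even sites outside $\Lambda$. Put
\[Y=\sum_{x\in F}\big(1+(-1)^x\eps_x\big)\in\{0,2,\dots,2|F|\}.\]
Let $\sigma^*$ be the configuration equal to $1$ on $\Lambda$ and to $-1$ elsewhere. Its staggered magnetization is $2$, and $Y=0$ means that $\eps=\sigma^*$ on $F$.

Condition on $Y=0$. An even site in $\Lambda$ has at least two neighbours with spin $1$, so its local field $h+J\sum_{y\sim x}\eps_y$ is at least $J$. An odd site outside $\Lambda$ has at least three neighbours with spin $-1$, so its local field is at most $-J$. Thus each spin differs from $\sigma^*$ with conditional probability at most $e^{-2J}<1/(2n)$. It follows that $P(T_n=2\mid Y=0)>1/2$.

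Take $\delta=1/(2n)$ and $v_x=(-1)^x(1+\delta1_F(x))$. Then $S+\delta|F|=T_n+\delta Y$, and
\[P\big(T_n+\delta Y\in(\delta,2+\delta)\big)=\Pi_n-P(T_n=0,\,Y=0)+P(T_n=2,\,Y=0)>\Pi_n.\]
Hence $Q_n(\R)>\Pi_n$.\qed

\section{Asymptotics of \texorpdfstring{$Q_n(H)$}{Qn(H)} for the ferromagnetic models}\label{sect: asymptotics}

We fix $d$ and $J$, and we write $E_{L,t}$ for the expectation in the model \eqref{eq: model} with $b=0$ and field $t$. Let $Z_L(t)$ be its normalizing constant. We use the following known facts.
\begin{enumerate}[(F1)]
\item The states $\mu_t^\pm$ are translation invariant and tail trivial. For $t>0$ the Gibbs state is unique, and $\mu_0^-$ is the image of $\mu_0^+$ under $\sigma\mapsto-\sigma$. See \cite[Chapters~3 and~6]{FV18}.
\item For $t=0$ and every $J$, each translation invariant Gibbs state is a convex combination of $\mu_0^+$ and $\mu_0^-$. This is trivial for $J=0$. For $J>0$ see \cite[Theorem~1]{Raou20}, which extends \cite{Bod06,ADS15}.
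\item The pressure $p(t)=\lim_Ln^{-1}\ln Z_L(t)$ exists and is even. On $(0,\infty)$ it is real analytic, with $p'=m$. The function $m$ is non-negative, continuous and concave on $[0,\infty)$. See \cite[Chapter~3]{FV18} and \cite{GHS70}.
\end{enumerate}

\subsection{Central limit theorem for the staggered magnetization}

\begin{proposition}\label{prop: CLT}
Let $t_L\geq0$ and $t_L\to t$ as $L\to\infty$ through even integers. Then $\nu_t$ has a continuous density near $(\pi,\dots,\pi)$, and the law of $T_n/\sqrt n$ under $E_{L,t_L}$ converges to $N(0,\chi(t))$.
\end{proposition}

At the critical point the spin correlations are not summable. We therefore replace the spins by high order differences, which leaves $T_n$ unchanged. For an integer $r\geq1$, define
\[\psi_x=\sum_{u\in\{0,\dots,r\}^d}c_u\eps_{x+u},\qquad c_u=(-1)^u\,2^{-rd}\prod_{j=1}^d\binom r{u_j}.\]
We use the same notation on $\Z^d$. Since $\sum_u(-1)^uc_u=\sum_u|c_u|=1$ and $\sum_uc_u=0$,
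\begin{equation}\label{eq: psi}
T_n=\sum_x(-1)^x\psi_x,\qquad|\psi_x|\leq1,\qquad\mu_t^\pm(\psi_0)=0.
\end{equation}
For $k\geq2$ and $\mathbf x=(x^1,\dots,x^k)\in\T^k$, put
\[\Delta(\mathbf x)=\max_{1\leq j\leq d}\ \max_{1\leq a\leq k}\ \min_{a'\neq a}|x_j^a-x_j^{a'}|,\]
where distances are taken in $\Z/L\Z$. Thus $\Delta$ is large when some point is isolated in some coordinate. The next lemma rests on the analyticity of transfer matrix traces in a strip, a standard device in quantum statistical mechanics.

\begin{lemma}\label{lem: decay}
There is a constant $C(r)$ such that for all $L$, $t$, $k\geq2$ and $\mathbf x\in\T^k$,
\[|E_{L,t}\,\psi_{x^1}\cdots\psi_{x^k}|\leq C(r)\,(1+\Delta(\mathbf x))^{-r}.\]
\end{lemma}
\begin{proof}
We may assume that $\Delta=\Delta(\mathbf x)\geq4r$, that the maximum is attained at $j=a=1$, and that $x^1_1=0$. Put $w=\Delta-r$. Expand all the differences except those of $\psi_{x^1}$ in the first direction. It then suffices to bound $\sum_{l=0}^r(-1)^l\binom rlF(l)$, where
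\[F(l)=E_{L,t}\Big[\eps_{(l,y)}\prod_{x\in A}\eps_x\Big],\]
$y\in(\Z/L\Z)^{d-1}$, and every site of $A$ has first coordinate in $\{w,\dots,L-w\}$.

For a configuration $\eta$ of one layer $\{x:x_1=\text{const}\}$, let $V(\eta)$ be the part of the exponent in \eqref{eq: model} which involves only this layer. The transfer matrix
\[\mathsf M(\eta,\eta')=c\,e^{V(\eta)/2}\prod_{y'}e^{J\eta_{y'}\eta'_{y'}}\;e^{V(\eta')/2}\]
is positive semidefinite, because $\left(\begin{smallmatrix}e^J&e^{-J}\\e^{-J}&e^J\end{smallmatrix}\right)$ is. Choose $c>0$ so that $\tr\mathsf M^L=1$. There are diagonal matrices $\Sigma,\Sigma_w,\dots,\Sigma_{L-w}$ with diagonal entries $\pm1$ such that, for $0\leq l\leq r$,
\[F(l)=\tr\big(\mathsf M^{w+l}\,\Sigma\,\mathsf M^{w-l}\,\Sigma_w\mathsf M\,\Sigma_{w+1}\cdots\mathsf M\,\Sigma_{L-w}\big).\]
By the spectral theorem, this formula extends $F$ to an analytic function on the strip $|\operatorname{Re}l|<w$.

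Recall H\"older's inequality for Schatten norms: $|\tr(A_1\cdots A_q)|\leq\prod_i\|A_i\|_{p_i}$ when $\sum_i1/p_i=1$. For $0<\operatorname{Re}\zeta\leq L$ we have $\|\mathsf M^\zeta\|_{L/\operatorname{Re}\zeta}=1$. The powers of $\mathsf M$ in $F(l)$ add up to $L$, and the diagonal matrices have operator norm $1$. Hence $|F|\leq1$ on the strip. Cauchy's estimate gives $|F^{(r)}|\leq r!\,(w-r)^{-r}\leq r!\,(2/\Delta)^r$ on $[0,r]$. Up to sign, the $r$-th difference of $F$ at $0$ is an average of $F^{(r)}$ over this interval, and the lemma follows.
\end{proof}

Apart from Lemma~\ref{lem: decay}, we only need mixing without a rate.

\begin{lemma}\label{lem: mixing}
Let $t_L\to t$ be as in Proposition~\ref{prop: CLT}, and let $f$ be a function of finitely many spins with $\mu_t^+(f)=\mu_t^-(f)$. Then
\[\lim_{L\to\infty}\ \sup_G\big|E_{L,t_L}[fG]-\mu_t^+(f)\,E_{L,t_L}[G]\big|=0,\]
where $G$ ranges over the functions with $|G|\leq1$ of the spins at $\ell^\infty$-distance at least $\sqrt L/2$ from the origin.
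\end{lemma}
\begin{proof}
Let the box $[-R,R]^d$ contain the support of $f$. Let $f_{R,t}$ be the conditional expectation of $f$, in the field $t$, given the spins outside this box. It depends only on the finitely many spins adjacent to the box, and it is continuous in $t$. For large $L$, the supremum is at most $E_{L,t_L}|f_{R,t_L}-\mu_t^+(f)|$. Every subsequential local limit of the torus measures is a translation invariant Gibbs state with field $t$. By (F1) and (F2), the upper limit is therefore at most
\[\max_\pm\ \mu_t^\pm\big(|f_{R,t}-\mu_t^\pm(f)|\big).\]
This tends to $0$ as $R\to\infty$, by reverse martingale convergence and tail triviality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop: CLT}]
Write $E=E_{L,t_L}$. By \eqref{eq: psi} and (F1), Lemma~\ref{lem: mixing} applies to $f=\psi_0$ and to the even functions $f=\psi_0\psi_y$. By translation invariance, it applies around any site.

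Put $\Gamma(y)=\mu_t^+(\psi_0\psi_y)=\lim_LE\psi_0\psi_y$. Lemma~\ref{lem: decay} gives $|\Gamma(y)|\leq C(r)(1+|y|_\infty)^{-r}$, so $\Gamma$ is summable when $r>d$. The numbers $\Gamma(y)$ are the Fourier coefficients of the measure $\prod_j\sin^{2r}(\xi_j/2)\,\nu_t(\mathrm d\xi)$. Hence this measure has a continuous density. So $\nu_t$ has a continuous density near $(\pi,\dots,\pi)$, and for every $r>d$,
\begin{equation}\label{eq: chi}
\chi(t)=\sum_{y\in\Z^d}(-1)^y\Gamma(y).
\end{equation}

We now use the method of moments. Translation invariance gives $ET_n=0$. Fix $k\geq2$ and take $r=dk+2$. In the rest of the proof, $C$ depends only on $d$ and $k$. By \eqref{eq: psi},
\begin{equation}\label{eq: moment}
ET_n^k=\sum_{\mathbf x\in\T^k}(-1)^{x^1+\dots+x^k}\,E\psi_{x^1}\cdots\psi_{x^k}.
\end{equation}
Suppose that $\Delta(\mathbf x)\leq\ell$. For each coordinate $j$, join the indices $a$ and $a'$ when $|x_j^a-x_j^{a'}|\leq\ell$. This graph has no isolated vertex, so it has at most $\lfloor k/2\rfloor$ components. Therefore
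\[\#\{\mathbf x:\Delta(\mathbf x)\leq\ell\}\leq C(1+\ell)^{dk}\,n^{\lfloor k/2\rfloor}.\]
By Lemma~\ref{lem: decay}, the terms of \eqref{eq: moment} with $\Delta>\ell$ have total absolute value at most
\begin{equation}\label{eq: tail}
Cn^{\lfloor k/2\rfloor}\sum_{s>\ell}(1+s)^{dk-r}\leq\frac{Cn^{\lfloor k/2\rfloor}}{1+\ell}.
\end{equation}
In particular, $n^{-k/2}ET_n^k\to0$ for odd $k$.

Let $k$ be even, fix $\ell$, and let $L\to\infty$. Call $\mathbf x$ \emph{regular} if, for each $j$, the indices split into pairs so that the $j$-th coordinates are within distance $\ell$ inside each pair and more than $\sqrt L$ apart otherwise. If $\Delta(\mathbf x)\leq\ell$ and $\mathbf x$ is not regular, then in some coordinate either the above graph has fewer than $k/2$ components, or two of its components are within distance $\sqrt L$. There are only $O(n^{k/2}L^{-1/2})$ such tuples, so they are negligible. The $O(n^{k/2})$ regular tuples are of two kinds.

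Case 1. The $d$ pairings are not all the same. Then some index $a$ has different partners in two coordinates. Hence $x^a$ is at distance more than $\sqrt L$ from all the other points. Lemma~\ref{lem: mixing} with $f=\psi_0$ shows that $E\psi_{x^1}\cdots\psi_{x^k}=o(1)$, uniformly over these tuples.

Case 2. The $d$ pairings coincide. There are $(k-1)!!$ choices for the common pairing. Let $y^1,\dots,y^{k/2}\in\{-\ell,\dots,\ell\}^d$ be the displacements inside the pairs. For a given pairing and given displacements, there are $(1+o(1))n^{k/2}$ regular tuples. Applying Lemma~\ref{lem: mixing} to one pair after another, we see that each of them contributes $\prod_i(-1)^{y^i}\Gamma(y^i)+o(1)$, uniformly.

Together with \eqref{eq: tail}, the two cases give
\[\limsup_{L\to\infty}\Big|n^{-k/2}ET_n^k-(k-1)!!\Big(\sum_{|y|_\infty\leq\ell}(-1)^y\Gamma(y)\Big)^{k/2}\Big|\leq\frac C{1+\ell}.\]
Letting $\ell\to\infty$ and using \eqref{eq: chi}, we obtain $n^{-k/2}ET_n^k\to(k-1)!!\,\chi(t)^{k/2}$. These are the moments of $N(0,\chi(t))$, and they determine this law.
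\end{proof}

\subsection{Proof of Theorem~\ref{thm: asymptotics}}

Proposition~\ref{prop: CLT} gives the density in part (1). Together with Lemma~\ref{lem: free}(3), for $K=2dJ+t$, it also gives $e^{-\chi(t)s^2/2}\leq e^{-c_0s^2}$. Hence $\chi(t)>0$.

For part (2), we may assume by spin reversal that $h\geq0$. We claim that in the model \eqref{eq: model},
\begin{equation}\label{eq: limit phi}
\phi(s/\sqrt n)\longrightarrow e^{-\chi(t_*)s^2/2},\qquad s\in\R.
\end{equation}
For $b=0$ we have $t_*=h$, and this is Proposition~\ref{prop: CLT}.

For $b>0$ we use Hubbard's transformation, as in \cite{CP24}. For every real $u$,
\[\exp\Big\{\frac bnu^2+hu\Big\}=\sqrt{\frac n{4\pi b}}\int_\R\exp\Big\{tu-\frac{n(t-h)^2}{4b}\Big\}\dd t.\]
Hence \eqref{eq: model} is the nearest neighbour model in a random constant field $\tau_L$, whose density is proportional to $Z_L(t)\exp\{-n(t-h)^2/(4b)\}$. The functions $n^{-1}\ln Z_L$ are $1$-Lipschitz, so they converge to $p$ locally uniformly and grow at most linearly. By Laplace's method, the law of $\tau_L$ concentrates near the set of maximum points of
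\[\Phi(t)=p(t)-\frac{(t-h)^2}{4b}.\]

For $t>0$ we have $2b\,\Phi'(t)=h+2b\,m(t)-t$. By (F3), the right side is continuous and concave on $[0,\infty)$, is non-negative at $0$, and tends to $-\infty$. So it has a largest zero $t_*$, it is non-negative on $[0,t_*]$, and it is negative beyond $t_*$. By analyticity it vanishes on no interval. Thus $t_*$ is the only maximum point of $\Phi$ on $[0,\infty)$. Since $\Phi(t)\leq\Phi(|t|)$, we conclude that $|\tau_L|\to t_*$ in probability.

The law of $T_n$ is symmetric, so it is the same in the fields $t$ and $-t$. Proposition~\ref{prop: CLT} allows any sequence $t_L\geq0$ converging to $t_*$. Averaging over $\tau_L$ therefore proves \eqref{eq: limit phi}.

By Lemma~\ref{lem: free}(3), $\phi(s/\sqrt n)\leq\exp\{-4c_0s^2/\pi^2\}$ for $|s|\leq\pi\sqrt n/2$. So \eqref{eq: inversion}, \eqref{eq: limit phi} and dominated convergence give
\begin{equation}\label{eq: local}
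\sqrt n\,\Pi_n=\frac1\pi\int_{|s|\leq\pi\sqrt n/2}\phi(s/\sqrt n)\dd s\longrightarrow\sqrt{\frac2{\pi\chi(t_*)}}.
\end{equation}
Part (2) now follows from Lemma~\ref{lem: RP} and Theorem~\ref{thm: ball}.\qed

\subsection{Proof of Corollary~\ref{cor: CW}}

For even $n$, apply Theorem~\ref{thm: asymptotics} and Remark~\ref{rem: chi} with $d=1$ and $J=0$.

For odd $n$, label the spins $1,\dots,n$ and put $T'=\sum_{i<n}(-1)^i\eps_i$. Given $\eps_n$, the other spins form a Curie-Weiss model with parameters $b(n-1)/n$ and $h+2b\eps_n/n$. Applying Theorem~\ref{thm: ball} conditionally, we get
\begin{equation}\label{eq: odd}
P(T'+\eps_n-1=0)\leq Q_n(H)\leq P(T'=0)+\frac Cn,
\end{equation}
where $C$ depends only on $b$ and $h$. When $J=0$, the representation by a random field and the convergence of its absolute value to $t_*$ hold for all $n$, by the same proof. Given the field $t$, the spins are independent and identically distributed with variance $\cosh^{-2}t$. Hence both $T'/\sqrt n$ and $(T'+\eps_n-1)/\sqrt n$ converge in law to $N(0,\cosh^{-2}t_*)$. The variables $T'$ and $T'+\eps_n-1$ are even integers, and Lemma~\ref{lem: free}(3) bounds their characteristic functions. As in \eqref{eq: local}, both probabilities in \eqref{eq: odd} are asymptotic to $\sqrt{2/\pi}\,\cosh(t_*)\,n^{-1/2}$.\qed

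\begin{remark}
We use \eqref{eq: odd} in place of the inequality $Q_n(\R)\leq Q_{n-1}(\R)$ stated for odd $n$ in \cite[Theorem~1.4]{CP24}. That inequality can fail, because the mixing measure depends on $n$. For $h=0$ we have $Q_2(\R)=(1+e^{-2b})^{-1}$, while the coefficients $(2,-1,-1)$ give $Q_3(\R)\geq(1+3e^{-8b/3})^{-1}$. The latter is larger when $b>\frac32\ln3$. Corollary~\ref{cor: CW} shows that \eqref{eq: CP} is not affected.
\end{remark}

\end{document}
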